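\documentclass[a4paper,10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=3cm, right=3cm, top=3cm, bottom=3cm]{geometry}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Sym}{\mathcal{S}}
\newcommand{\ol}{\overline}
\newcommand{\Pt}{\widetilde{\Psi}}
\newcommand{\sep}{\mathrm{sep}}
\newcommand{\inj}{\mathrm{inj}}
\newcommand{\fl}{\mathrm{fl}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\trace}{Tr}
\DeclareMathOperator{\I}{I}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\av}{Av}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\title{Entanglement Thresholds for Products of Conjugate Random Quantum Channels}
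\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\Phi$ be a Haar random quantum channel on $n\times n$ matrices with an ancilla of dimension $k$. We ask when a tensor product of $r$ channels, each equal to $\Phi$ or to its conjugate, can have an entangled output. For every fixed $r\geq 2$ and $n\to\infty$, the threshold is $k\asymp n^{2-1/r}$, with constants depending only on $r$. Above it, all outputs are fully separable, even for inputs chosen with knowledge of the channel. Below it, some output is entangled. For a conjugate pair, the Bell state attains the optimal order $n^{3/2}$. As a consequence, each inclusion between consecutive levels of the hierarchy of locally entanglement-annihilating channels is strict in large dimension. The separating channels have Choi states whose entanglement of formation is within three bits of the maximum.
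\end{abstract}

\section{Introduction}

Much of what is known about entangled inputs to noisy quantum channels comes from random matrix models. The counterexamples of Hayden and Winter \cite{HW} and of Hastings \cite{Hastings} to the additivity of minimum output entropies both send a Bell state through a random channel $\Phi$ and its complex conjugate $\ol\Phi$. The output $Z$ has an abnormally large eigenvalue, and this lowers its entropy.

Collins and Nechita \cite{CN1,CN} described the whole spectrum of $Z$. In \cite{CN} they let the input and output spaces have dimension $n$ and the ancilla space have dimension $k\sim cn^d$. For $d>0$ they found two critical exponents, $d=1$ and $d=2$. Between these values the picture does not change: there is one eigenvalue close to $1/k$, the rest of the spectrum is asymptotically flat, and the entropy is $2\log n+o(1)$.

These results concern $Z$ as a matrix and ignore that it is a state of two parties. We ask \emph{for which $d$ the output is still entangled, and whether another input, or more copies of the channel, would keep it entangled for longer}. A product channel all of whose outputs are fully separable is called \emph{entanglement annihilating} \cite{MZ}. Our main result, Theorem \ref{thm:main}, says that for fixed $r\geq2$ a product of $r$ factors $\Phi$ or $\ol\Phi$ becomes entanglement annihilating when $k$ reaches the order $n^{2-1/r}$. The interval $1<d<2$ therefore contains infinitely many further critical exponents,
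\[
\frac32,\quad \frac53,\quad \frac74,\quad \frac95,\quad\ldots
\]
The state $Z$ itself becomes separable at the first of them. The upper and lower bounds match up to constants depending on $r$, which we do not compute.

Entanglement annihilation was introduced by Morav\v c\'ikov\'a and Ziman \cite{MZ}. They observed that the sets of channels with an annihilating $r$-th tensor power decrease with $r$, and they separated the levels $r=2$ and $r=3$ with a qubit depolarizing channel. Criteria for two factors were developed in \cite{FZ}. Aubrun and M\"uller-Hermes \cite[Proposition 1.4]{AMH} showed that every level contains maps which are not entanglement breaking, even for a stronger notion of annihilation. We show that any two consecutive levels differ in large dimension, and that they are separated by generic channels which are very far from entanglement breaking.

On the probabilistic side, the closest result is due to Aubrun, Szarek and Ye \cite{ASY}. A random state on $\C^n\otimes\C^n$ induced by an environment of dimension $s$ becomes separable when $s$ is of order $n^3$, up to logarithmic factors in their bounds. Setting $s=k^2$ suggests the exponent $3/2$. However, $Z$ is not an induced state, and annihilation requires control of all inputs at once. The usual route to such a uniform statement combines quantum expander estimates \cite{Pisier} with the separable ball of Gurvits and Barnum \cite{GB}, and it needs $k$ to be at least of order $n^2$.

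Two ingredients allow us to go below $n^2$. The first is a separability criterion, with dimension-free constants, which involves only operator norms of flattenings. It is a dual form of the non-commutative Khintchine inequality. The second is a bound on these norms which holds for all inputs. Here a direct union bound is inadequate, since an input has $n^r$ coordinates while the channel has only $n^2k$ parameters. We use instead that Wick expansions are log-convex in the logarithm of the dimension. This lets us trade two channels of size $n$ for a larger one and a smaller one.

In Section \ref{sec:tools} we set up the model and the tools, including the separability criterion. Section \ref{sec:indep} contains the uniform bounds for independent factors. In Section \ref{sec:large} we transfer them to products of conjugate channels and prove separability above the threshold. Section \ref{sec:small} constructs entanglement witnesses below the threshold and states the main theorem. Finally, Section \ref{sec:class} classifies the regimes $k\sim cn^d$ and applies the results to the hierarchy of annihilating channels.

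\section{Separability of outputs of random channels: model and techniques}\label{sec:tools}

Throughout, $r\geq2$ is fixed, $k=k(n)$, and $C$ denotes constants depending only on $r$. We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Hilbert--Schmidt and trace norms. For a linear map between matrix spaces, $\|\cdot\|_{2\to2}$ and $\|\cdot\|_{1\to\infty}$ are the induced norms and $\|\cdot\|_\HS$ is its Hilbert--Schmidt norm. On $\C^n\otimes\C^n$, the flip is $F$ and the Bell state is $E=\frac1n\sum_{a,b}e_{ab}\otimes e_{ab}$.

A property holds \emph{eventually} if the probabilities of its failure are summable in $n$. By the Borel--Cantelli lemma, it then holds almost surely for all large $n$. For a random variable $Y$ we put $[Y]_t=(\E|Y|^t)^{1/t}$. We write $Y\prec u_n$ if, for each fixed $K\geq1$, one has $[Y]_{K\log n}\leq C(r,K)u_n$ for large $n$. This relation is stable under sums and products of boundedly many terms. By Markov's inequality, it implies that $|Y|\leq Cu_n$ eventually.

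\subsection{The model and its Gaussian form}

The random channel is $\Phi(X)=\trace_k(VXV^*)$, where $V:\C^n\to\C^n\otimes\C^k$ is a Haar isometry, and $\ol\Phi$ is defined by $\ol V$. We study
\[
\Phi_1\otimes\cdots\otimes\Phi_r\quad\text{with }\Phi_i\in\{\Phi,\ol\Phi\},
\qquad\text{and}\qquad Z=[\Phi\otimes\ol\Phi](E).
\]
The tensor factors are called \emph{sites}. A matrix is \emph{separable} if it is a sum of tensor products of positive matrices, one for each site. A positive matrix which is not separable is \emph{entangled}.

Let $G_1,\ldots,G_k$ be independent $n\times n$ Ginibre matrices, that is, matrices with independent standard complex Gaussian entries. Put
\[
\Lambda(X)=\frac1k\sum_{l=1}^k G_lXG_l^*,\qquad S=\frac1k\sum_{l=1}^k G_l^*G_l .
\]
The polar part of a Gaussian $nk\times n$ matrix is a Haar isometry, so we may take $\Phi(X)=\Lambda(S^{-1/2}XS^{-1/2})$. Standard estimates for Wishart matrices \cite{AS} give, eventually,
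\begin{equation}\label{eq:S}
\|S/n-\I\|\leq Ck^{-1/2},\qquad \trace S\geq n^2/2 .
\end{equation}
With $D(X)=\trace(X)\I$, we decompose
\begin{equation}\label{eq:Psi}
\Lambda=D+\eta\Psi,\qquad \eta=\frac{n}{\sqrt k},\qquad
\Psi=\frac1{\sqrt k}\sum_{l=1}^k\xi_l,\qquad
\xi_l(X)=\frac{G_lXG_l^*-D(X)}{n}.
\end{equation}
The maps $\xi_l$ are independent and centered. The symbols $\Lambda_i,\Psi_i,\xi_{l,i}$ denote the same objects, built from $G_l$ if $\Phi_i=\Phi$ and from $\ol{G_l}$ if $\Phi_i=\ol\Phi$. Since $S$ is invertible, $\bigotimes_i\Phi_i$ and $\bigotimes_i\Lambda_i$ map the positive cone onto the same set. Questions about all outputs can therefore be asked for $\bigotimes_i\Lambda_i$.

\subsection{Norm estimates}

We use four standard facts, valid for $t\geq2$; see \cite{AS,PisierProb,PisierLp,Vershynin}.
\begin{enumerate}
\item[(F1)] For a locally Lipschitz function $f$ of a standard Gaussian vector, $[f-\E f]_t\leq C\sqrt t\,[\,|\nabla f|\,]_t$.
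\item[(F2)] For a standard complex Gaussian vector $g$, the variables $g_a\ol{g_b}-\delta_{ab}$ are centered and orthonormal, and $[\langle g,Ag\rangle-\trace A]_t\leq C(\sqrt t\|A\|_2+t\|A\|)$.
\item[(F3)] Consider a form which is linear, antilinear or Hermitian in each of boundedly many unit vectors of $\C^n$. The supremum of its modulus is at most twice the maximum over a fixed net of $C^n$ points. Hence, for a random form and $t\geq n$, the $L^t$ norm of the supremum is at most $C$ times the largest $L^t$ norm at a point. The same holds for vector-valued forms.
\item[(F4)] For independent centered matrices $A_l$ of size at most $n^4$ and $t\geq\log n$, one has $[\,\|\sum_l A_l\|\,]_t\leq C\sqrt t\,(\sum_l[\,\|A_l\|\,]_t^2)^{1/2}$.
\end{enumerate}

For an operator $R:\mathsf A\otimes \mathsf A'\to \mathsf B\otimes \mathsf B'$ between products of Hilbert spaces, the \emph{injective norm} $\|R\|_\inj$ is the supremum of $|\langle y\otimes y',R(x\otimes x')\rangle|$ over unit vectors. For a tuple $H=(H_l)$ of matrices, let $\kappa(H)$ be the supremum of $(\sum_l|\langle y,H_lx\rangle|^2)^{1/2}$ over unit vectors. Then
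\begin{equation}\label{eq:lip}
\Big\|\sum_l A_l\otimes H_l\Big\|\leq\kappa(H)\Big(\sum_l\|A_l\|_2^2\Big)^{1/2}.
\end{equation}
Indeed, between unit vectors in Schmidt form, a matrix element of this operator equals $\sum_{l,i,j}\sqrt{\mu_i\nu_j}\,\langle y_i,A_lx_j\rangle\langle y_i',H_lx_j'\rangle$ with $\sum\mu_i=\sum\nu_j=1$, and the Cauchy--Schwarz inequality applies.

\begin{proposition}\label{prop:norms}
Let $T_n=\sum_{l=1}^kH_l\otimes H_l'$, where the $H_l,H_l'$ are independent $n\times n$ Ginibre matrices. For all $n,k\geq1$ and $t\geq2$, with $w=n+k+t$,
\[
[\kappa(H)]_t\leq C\sqrt w,\qquad
[\,\|T_n\|_\inj]_t\leq C\sqrt{(n+t)w},\qquad
[\,\|T_n\|\,]_t\leq C(n+\sqrt t)\sqrt w .
\]
\end{proposition}

\begin{proof}
At fixed unit vectors, the first two quantities have the laws of $|g|$ and $|\langle g,g'\rangle|$, for independent standard Gaussian vectors $g,g'\in\C^k$. Their $L^{n+t}$ norms are at most $C\sqrt w$ and $C\sqrt{(n+t)w}$, and (F3) gives the first two bounds.

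For the third, we follow an argument of Pisier \cite{Pisier}. For $\mathbf l\in\{1,\ldots,k\}^{2n}$, let $m_{\mathbf l}=\E\trace(H_{l_1}^*H_{l_2}\cdots H_{l_{2n-1}}^*H_{l_{2n}})$. The Wick formula and H\"older's inequality give
\[
0\leq m_{\mathbf l}\leq m_*:=\E\trace(H_1^*H_1)^n\leq n(Cn)^n .
\]
Since $\sum_lH_l$ has the law of $\sqrt kH_1$, we also have $\sum_{\mathbf l}m_{\mathbf l}=k^nm_*$. Hence $\E\trace(T_n^*T_n)^n=\sum_{\mathbf l}m_{\mathbf l}^2\leq k^nm_*^2$, and $\E\|T_n\|\leq Cn\sqrt k$. By \eqref{eq:lip}, the gradient of $\|T_n\|$ has norm at most $\kappa(H)+\kappa(H')$. We conclude with (F1).
\end{proof}

The decoupled version of $\Psi$ is
\[
\Pt(X)=\frac1{n\sqrt k}\sum_lH_lXH_l'^*.
\]
As an operator on $\M_n\cong\C^n\otimes\C^n$, it has the law of $T_n/(n\sqrt k)$. For every seminorm $\N$,
\begin{equation}\label{eq:dec}
[\N(\Psi)]_t\leq2\,[\N(\Pt)]_t .
\end{equation}
To see this, use Jensen's inequality to replace $D(X)$ in $\xi_l$ by an independent copy $G_l'XG_l'^*$. Then write $G_l=(H_l+H_l')/\sqrt2$ and $G_l'=(H_l-H_l')/\sqrt2$, so that the difference becomes $H_lXH_l'^*+H_l'XH_l^*$. With $\theta=\min(n,k)^{-1/2}$, Proposition \ref{prop:norms} now gives
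\begin{equation}\label{eq:Psinorms}
\|\Psi\|_{1\to\infty}\prec\theta,\qquad \|\Psi\|_{2\to2}\prec\sqrt n\,\theta ,
\end{equation}
and the same bounds hold for $\Pt$.

\subsection{A dimension-free criterion for separability}

For a Hermitian matrix $X$ on $(\C^n)^{\otimes s}$, define the norm
\[
\|X\|_\sep=\min\{\lambda\geq0:\ \lambda\I+X\text{ and }\lambda\I-X\text{ are separable}\}.
\]
It satisfies $\|\I\|_\sep=1$ and $\|X\otimes Y\|_\sep\leq\|X\|_\sep\|Y\|_\sep$, because
\[
2(\lambda\mu\I\pm X\otimes Y)=(\lambda\I+X)\otimes(\mu\I\pm Y)+(\lambda\I-X)\otimes(\mu\I\mp Y).
\]

\begin{definition}
The entries of $X$ carry $2s$ indices, two for each site. A \emph{flattening} $\F$ declares some of them to be row indices and the others to be column indices, which produces a rectangular matrix $\F(X)$. A site is \emph{split} if its two indices lie on different sides. We denote by $\|X\|_\fl$ the maximum of $\|\F(X)\|$ over the flattenings which split at least one site.
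\end{definition}

The flattenings which split all sites are the partial transpositions. Since $\|X\|_\fl\leq\|X\|_2$, the next statement contains a Hilbert--Schmidt ball as in \cite{GB}, with a different constant.

\begin{proposition}\label{prop:crit}
For every $n,s\geq1$ and every Hermitian $X$ on $(\C^n)^{\otimes s}$, one has $\|X\|_\sep\leq4^{s-1}\|X\|_\fl$.
\end{proposition}

The first half of the proof is a dual Khintchine inequality with several indices, in the spirit of Haagerup and Pisier \cite{HP}. We obtain it by the truncation method of Haagerup and Musat \cite{HM}. Khintchine inequalities were applied to the related problem of local distinguishability in \cite{CLP}.

\begin{proof}
The case $s=1$ is clear. Let $h=2(s-1)$ and write
\[
X=\sum_{\alpha\in\{1,\ldots,n\}^h}x_\alpha\otimes e_{\alpha_1\alpha_2}\otimes\cdots\otimes e_{\alpha_{h-1}\alpha_h},\qquad x_\alpha\in\M_n .
\]
For $J\subset\{1,\ldots,h\}$, let $x^J$ be the block matrix with blocks $x_\alpha$, block rows indexed by $\alpha_{J^c}$ and block columns indexed by $\alpha_J$. Put $\nu(x)=\max_J\|x^J\|$, so that $\nu(x)\leq\|X\|_\fl$. Take independent standard complex Gaussian vectors $\gamma^1,\ldots,\gamma^h\in\C^n$ and set $\gamma_\alpha=\prod_j\gamma^j_{\alpha_j}$, with the same notation for partial multi-indices. We claim that for any family $(x_\alpha)$ there is a random matrix $\Xi$ with
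\begin{equation}\label{eq:lift}
\E[\Xi\,\ol{\gamma_\alpha}]=x_\alpha\ \text{ for all }\alpha,\qquad \|\Xi\|\leq2^{h/2}\nu(x)\ \text{ almost surely}.
\end{equation}

Let $Y=\sum_\alpha x_\alpha\gamma_\alpha$. Fix $J$, and unit vectors $v=(v_\beta)$ and $u=(u_\beta)$ in the source and target spaces of $x^J$. Put $\hat v=\sum_\beta v_\beta\ol{\gamma_\beta}$ and $\hat u=\sum_\beta u_\beta\gamma_\beta$. In $Y\hat v$, write each factor $\gamma^j_a\ol{\gamma^j_b}$ with $j\in J$ as $\delta_{ab}$ plus its centered part. Let $J'\subset J$ be the set of positions where $\delta_{ab}$ is selected. The orthonormality in (F2) gives
\[
\E|Y\hat v|^2=\sum_{J'\subset J}|(x^{J'}\otimes\I)v|^2\leq2^{|J|}\nu(x)^2 .
\]
In the same way, $\E|Y^*\hat u|^2\leq2^{h-|J|}\nu(x)^2$.

Let $R$ be obtained from $Y$ by replacing each singular value $\mu$ by $(\mu-\lambda)_+$, and let $z_\alpha=\E[R\,\ol{\gamma_\alpha}]$. Since $(\mu-\lambda)_+\leq\mu^2/(4\lambda)$,
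\[
|\langle u,z^Jv\rangle|=|\E\langle\hat u,R\hat v\rangle|\leq\frac1{4\lambda}\E\big(|Y^*\hat u|\,|Y\hat v|\big)\leq\frac{2^{h/2}\nu(x)^2}{4\lambda}.
\]
For $\lambda=2^{h/2-1}\nu(x)$ we obtain
\[
x_\alpha=\E[(Y-R)\ol{\gamma_\alpha}]+z_\alpha,\qquad\|Y-R\|\leq\lambda,\qquad\nu(z)\leq\nu(x)/2 .
\]
Repeating the construction with $z$ and summing the geometric series proves \eqref{eq:lift}.

By \eqref{eq:lift}, $X=\E[\Xi\otimes g_2g_2'^*\otimes\cdots\otimes g_sg_s'^*]$, where $g_i=\ol{\gamma^{2i-3}}$ and $g_i'=\gamma^{2i-2}$. Take independent uniform phases $\zeta_i$ and put $P_i=(g_i+\zeta_ig_i')(g_i+\zeta_ig_i')^*$. These matrices are positive and independent, $\E P_i=2\I$, and the average of $\zeta_iP_i$ over $\zeta_i$ is $g_ig_i'^*$. Let $\Xi'$ be the Hermitian part of $\zeta_2\cdots\zeta_s\Xi$. As $X$ is Hermitian, $X=\E[\Xi'\otimes P_2\otimes\cdots\otimes P_s]$. Therefore
\[
4^{s-1}\nu(x)\I\pm X=\E\big[(2^{s-1}\nu(x)\I\pm\,\Xi')\otimes P_2\otimes\cdots\otimes P_s\big],
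\]
and the right-hand side belongs to the closed convex cone of separable matrices.
\end{proof}

\section{Independent factors --- bounds valid for all inputs}\label{sec:indep}

In this section and the next, we assume $k\geq n^{4/3}$ and put
\[
\varepsilon_n=n^{-2/3}\log n .
\]
For a flattening $\F$ and a linear map $L$ on $\M_n^{\otimes s}$, let
\[
\|L\|_\F=\sup_{\|X\|_1\leq1}\|\F(L(X))\| .
\]
For a product of independent copies of $\Pt$, the estimate \eqref{eq:Psinorms} only shows that this norm is bounded. We need to gain a factor $n^{-1/2}$.

The main step concerns injective norms. Given operators $R_i:\mathsf A_i\otimes\mathsf A_i'\to\mathsf B_i\otimes\mathsf B_i'$, we write $R_1\boxtimes R_2$ for their tensor product, regarded as an operator
\[
(\mathsf A_1\otimes\mathsf A_2)\otimes(\mathsf A_1'\otimes\mathsf A_2')\longrightarrow(\mathsf B_1\otimes\mathsf B_2)\otimes(\mathsf B_1'\otimes\mathsf B_2').
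\]

\begin{proposition}\label{prop:two}
Let $R_1,R_2$ be independent, each with the law of $T_n$ or of $FT_n$. Let $\Theta:\mathsf A\otimes\mathsf A'\to\mathsf B\otimes\mathsf B'$ be deterministic, with $\dim(\mathsf A\otimes\mathsf A')\leq n^{2r}$. Put $p=\lfloor n^{4/3}/\log n\rfloor$, $q=\lceil\log n\rceil$ and $t=2pq$. If $k\geq n^{4/3}$ and $n$ is large, then
\[
[\,\|R_1\boxtimes R_2\boxtimes\Theta\|_\inj]_t\leq C\,n^2k\,\varepsilon_n\,\|\Theta\| .
\]
\end{proposition}

Bounding injective norms through symmetric subspaces is a known device \cite{Harrow,DM}, as is the use of positive Wick expansions to absorb matrix coefficients \cite{Pisier}. The additional step here is the change of dimension \eqref{eq:logconvex}.

\begin{proof}
The group $\Sym_p\times\Sym_p$ acts on $(\mathsf A\otimes\mathsf A')^{\otimes p}$ by permuting the copies of $\mathsf A$ and of $\mathsf A'$ separately, and it acts likewise on $(\mathsf B\otimes\mathsf B')^{\otimes p}$. For any $R:\mathsf A\otimes\mathsf A'\to\mathsf B\otimes\mathsf B'$ and $\sigma\in(\Sym_p\times\Sym_p)^{2q}$, define
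\[
\tau_\sigma(R)=\trace\prod_{j=1}^q\big((R^*)^{\otimes p}\,\sigma_{2j-1}\,R^{\otimes p}\,\sigma_{2j}\big).
\]
Directly from the definition,
\begin{equation}\label{eq:tau}
\tau_\sigma(R\boxtimes R')=\tau_\sigma(R)\,\tau_\sigma(R'),\qquad
|\tau_\sigma(R)|\leq\dim(\mathsf A\otimes\mathsf A')^p\,\|R\|^t .
\end{equation}
Let $\av$ denote the average over $\sigma$. Let $R^{(p)}$ be the compression of $R^{\otimes p}$ to the invariant subspaces of the two actions. These subspaces contain the $p$-th powers of product vectors, so
\begin{equation}\label{eq:lower}
\av\tau_\sigma(R)=\trace\big(R^{(p)*}R^{(p)}\big)^q\geq\|R\|_\inj^t .
\end{equation}
When all four spaces have dimension $p$, there is a converse. The projection on the symmetric subspace of $(\C^p)^{\otimes p}$ is $\binom{2p-1}{p}\int(xx^*)^{\otimes p}dx$, the integral being over the unit sphere, and $\binom{2p-1}{p}\leq4^p$. Using this formula four times gives $\|R^{(p)}\|_1\leq(256\|R\|_\inj)^p$, and hence
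\begin{equation}\label{eq:upper}
\av\tau_\sigma(R)\leq(256\,\|R\|_\inj)^t .
\end{equation}

Keep $k,p,q$ fixed, and put $f_\sigma(N)=\E\,\tau_\sigma(T_N)$ for all integers $N\geq1$. The quantity $\tau_\sigma(T_N)$ is a complete contraction of Gaussian tensors. Each Wick pairing contributes a monomial $N^ak^b$, and neither the pairings nor the exponents depend on $N$. Thus $f_\sigma$ is a polynomial with non-negative coefficients. With $m=\lceil n^2/p\rceil$ we have $n^2\leq pm$, and the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:logconvex}
f_\sigma(n)^2\leq f_\sigma(p)\,f_\sigma(m).
\end{equation}

Replacing $T_n$ by $FT_n$ exchanges the two components of each $\sigma_{2j-1}$, which preserves the uniform measure on $\sigma$. By \eqref{eq:lower}, \eqref{eq:tau}, independence and the Cauchy--Schwarz inequality,
\begin{align*}
\E\|R_1\boxtimes R_2\boxtimes\Theta\|_\inj^t
&\leq\av\big(\E\tau_\sigma(R_1)\;\E\tau_\sigma(R_2)\;|\tau_\sigma(\Theta)|\big)\\
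&\leq n^{2rp}\|\Theta\|^t\,\av\big(f_\sigma(n)^2\big)\\
&\leq n^{2rp}\|\Theta\|^t\,\big(\av f_\sigma(p)\big)\max_\sigma f_\sigma(m).
\end{align*}
For large $n$ we have $p\leq t\leq4n^{4/3}\leq4k$ and $\sqrt t\leq m\leq n$. We apply Proposition \ref{prop:norms} in dimension $p$ together with \eqref{eq:upper}, and in dimension $m$ together with \eqref{eq:tau}. This gives
\[
\av f_\sigma(p)\leq(C\sqrt{tk})^t,\qquad f_\sigma(m)\leq m^{2p}(Cm\sqrt k)^t .
\]
Now take $t$-th roots. The factor $(n^{2r}m^2)^{1/(2q)}$ is bounded, and $km\sqrt t\leq Ckn^{4/3}\log n=Cn^2k\varepsilon_n$.
\end{proof}

\begin{proposition}\label{prop:flat}
Let $k\geq n^{4/3}$, $1\leq s\leq r$, and let $L=\Pt_1\otimes\cdots\otimes\Pt_s$ be a product of independent copies of $\Pt$. Then $\|L\|_\F\prec n^{-1/2}$ if $\F$ splits exactly one site, and $\|L\|_\F\prec\varepsilon_n$ if $\F$ splits at least two sites.
\end{proposition}

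\begin{proof}
By convexity, it suffices to consider inputs $X=\psi\psi'^*$ with $\psi,\psi'$ unit vectors.

Suppose that only the first site is split. Let the multi-indices $i$ and $j$ label bases of the sites placed entirely among the rows and entirely among the columns, respectively. Write $\psi=\sum\psi_{ij}\otimes e_i\otimes e_j$ with $\psi_{ij}\in\C^n$, and similarly for $\psi'$. The flattening of $(\Pt_1\otimes\id)(X)$ is a block matrix. Its block in position $((i,i'),(j,j'))$ is $\Pt_1(\psi_{ij}\psi_{i'j'}'^*)$ or the transpose of this matrix, and has norm at most $\|\Pt_1\|_{1\to\infty}|\psi_{ij}|\,|\psi'_{i'j'}|$.

The scalar matrices $(|\psi_{ij}|)$ and $(|\psi'_{i'j'}|)$ have Hilbert--Schmidt norm one, so their tensor product is a contraction. Hence the block matrix has norm at most $\|\Pt_1\|_{1\to\infty}$. Applying the remaining maps multiplies it on the left or on the right. By \eqref{eq:Psinorms},
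\[
\|L\|_\F\leq\|\Pt_1\|_{1\to\infty}\prod_{a=2}^s\|\Pt_a\|_{2\to2}\prec n^{-1/2}.
\]

Suppose now that the first two sites are split. Regard $L$ as an operator from the product of the row and column spaces of $X$ to the product of the row and column spaces of $\F$. Then $\|L\|_\F=\|L\|_\inj$. Moreover $L=(n^2k)^{-1}R_1\boxtimes R_2\boxtimes\Theta$, where $R_1,R_2$ are as in Proposition \ref{prop:two}, and $\Theta$ is $\Pt_3\otimes\cdots\otimes\Pt_s$ followed by a permutation of the output indices. Thus $\Theta$ is independent of $(R_1,R_2)$ and $\|\Theta\|\prec1$. We apply Proposition \ref{prop:two} conditionally on $\Theta$, noting that $t\geq K\log n$ for any fixed $K$ and large $n$.
\end{proof}

\section{Conjugate channels with a large ancilla space}\label{sec:large}

In our model all the factors are built from the same matrices, and Proposition \ref{prop:flat} does not apply to $\Psi\otimes\ol\Psi$. The obstruction is the term responsible for the large eigenvalue of $Z$. We isolate such terms, and then show that they come with a favorable sign.

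Call a pair of sites \emph{conjugate} if one carries $\Phi$ and the other $\ol\Phi$. By the Wick formula, the covariance $\Delta_{ij}=\E[\xi_{1,i}\otimes\xi_{1,j}]$ is
\begin{equation}\label{eq:Delta}
\Delta_{ij}(X)=
\begin{cases}
\trace(EX)\,E&\text{if $\{i,j\}$ is conjugate},\\
\trace(FX)\,F/n^2&\text{otherwise}.
\end{cases}
\end{equation}
In both cases $\|\Delta_{ij}\|_{2\to2}=1$. A \emph{matching} $M$ in a set $A$ of sites is a possibly empty family of disjoint pairs in $A$. We write $A\setminus M$ for the set of unmatched sites, and we put
\[
\Delta_M=\bigotimes_{\{i,j\}\in M}\Delta_{ij},\qquad
\Psi_A=\bigotimes_{i\in A}\Psi_i,\qquad
U_A=k^{-|A|/2}\sum_{\substack{l:A\to\{1,\ldots,k\}\\ \text{injective}}}\ \bigotimes_{i\in A}\xi_{l(i),i}.
\]
Empty products are equal to $1$, and $U_{\{i\}}=\Psi_i$.

\begin{proposition}\label{prop:expand}
Let $k\geq n^{4/3}$ and let $A$ be a non-empty set of sites.
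\begin{enumerate}
\item One has $\|U_A\|_\F\prec n^{-1/2}$ if $\F$ splits exactly one site, and $\|U_A\|_\F\prec\varepsilon_n$ if $\F$ splits at least two.
\item One has $\Psi_A=\sum_M\Delta_M\otimes U_{A\setminus M}+R_A$, where $M$ runs over the matchings in $A$ and $\|R_A\|_{2\to2}\prec\varepsilon_n$.
\end{enumerate}
\end{proposition}

\begin{proof}
The first part follows from a classical decoupling argument \cite{dPG}. Let $s=|A|$, and color each $l\in\{1,\ldots,k\}$ with an independent uniform element of $A$. Then
\[
U_A=s^s\,\E_{\mathrm{colors}}\bigotimes_{i\in A}\Big(k^{-1/2}\sum_{l\text{ of color }i}\xi_{l,i}\Big).
\]
For a fixed coloring the factors are independent. Since $\ol{G_l}$ has the law of $G_l$, their product has the law of a conditional expectation of a product of $s$ independent copies of $\Psi$. Jensen's inequality, followed by \eqref{eq:dec} in each factor, gives
\[
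[\,\|U_A\|_\F]_t\leq(2s)^s\,[\,\|\Pt_1\otimes\cdots\otimes\Pt_s\|_\F]_t ,
\]
and Proposition \ref{prop:flat} applies.

For the second part, put $Y_B=k^{-|B|/2}\sum_l\bigotimes_{i\in B}\xi_{l,i}$. M\"obius inversion on the lattice of partitions of $A$ gives
\[
U_A=\sum_{\pi}\ \bigotimes_{B\in\pi}(-1)^{|B|-1}(|B|-1)!\;Y_B .
\]
We have $\|\xi_l\|_{2\to2}\leq1+\|G_l\|^2/n\prec1$. The three kinds of blocks therefore satisfy
\[
\|Y_{\{i\}}\|_{2\to2}\prec1,\qquad
\|Y_{\{i,j\}}-\Delta_{ij}\|_{2\to2}\prec\sqrt{\frac{\log n}{k}},\qquad
\|Y_B\|_{2\to2}\prec\frac1{\sqrt k}\quad(|B|\geq3),
\]
by \eqref{eq:Psinorms}, by (F4) and by the triangle inequality, respectively. Up to an error of $2\to2$ norm $\prec\varepsilon_n$, it follows that $U_A$ equals $\sum_M(-1)^{|M|}\Delta_M\otimes\Psi_{A\setminus M}$. Insert this expression, for all subsets of $A$, into $\sum_M\Delta_M\otimes U_{A\setminus M}$. The coefficient of $\Delta_{M'}\otimes\Psi_{A\setminus M'}$ is $\sum_{M\subset M'}(-1)^{|M'|-|M|}$, which vanishes unless $M'$ is empty.
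\end{proof}

\begin{proposition}\label{prop:upper}
There is a constant $b_r\geq1$ with the following properties.
\begin{enumerate}
\item If $k\geq b_rn^{2-1/r}$, then eventually all outputs of $\Phi_1\otimes\cdots\otimes\Phi_r$ are separable.
\item If $k\geq b_rn^{2-4/(3r)}(\log n)^{2/r}$, then eventually all partial transposes of all outputs are positive.
\end{enumerate}
\end{proposition}

\begin{proof}
Both hypotheses imply $k\geq n^{4/3}$. We work on the event where the finitely many bounds of Proposition \ref{prop:expand} hold with a constant $C$. This event does not depend on the input.

Let $\rho$ be any state and $X=(\bigotimes_i\Lambda_i)(\rho)$. Expanding \eqref{eq:Psi} and using Proposition \ref{prop:expand} and \eqref{eq:Delta}, we get
\begin{equation}\label{eq:output}
X=\sum_{M,B}\eta^{2|M|+|B|}\,Q_M\otimes U_B(\rho_{M,B})\otimes\I\ +\ \sum_{A\neq\emptyset}\eta^{|A|}R_A(\rho_A)\otimes\I .
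\end{equation}
Here $M$ runs over the matchings in $\{1,\ldots,r\}$, $B$ runs over the sets of unmatched sites, and $\rho_A$ is the marginal of $\rho$ on $A$. The matrix $Q_M$ has a factor $E$ for each conjugate pair of $M$ and a factor $F/n^2$ for each other pair. The matrix $\rho_{M,B}$ is obtained by multiplying $\rho$ by $E$ or $F$, respectively, on these pairs and tracing out all sites outside $B$. It is Hermitian and has trace norm at most one.

Call $M$ conjugate if all its pairs are conjugate. In that case $\rho_{M,B}\geq0$ and $\|Q_M\|_2=1$. Otherwise $\|Q_M\|_2\leq1/n$. All the powers of $\eta$ in \eqref{eq:output} are at most $\eta_*=\max(1,\eta)^r$.

\emph{Separability.} The term with $M$ and $B$ empty is $\I$. By Propositions \ref{prop:crit} and \ref{prop:expand}, the following terms have $\|\cdot\|_\sep$ norm at most $C\eta_*n^{-1/2}$: those of the second sum, those with $B\neq\emptyset$, and those with $M$ not conjugate.

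Each remaining term is a \emph{non-negative} multiple of $Q_M\otimes\I$, where $Q_M$ is a product of Bell states. The matrix
\[
E+\I/n=(n+1)\int xx^*\otimes\ol{xx^*}\,dx
\]
is separable. Replacing each $E$ by $E+\I/n$ changes $Q_M$ by at most $C/n$ in the norm $\|\cdot\|_\sep$. Altogether,
\[
X=\I+X'+X'',\qquad \|X'\|_\sep\leq C\eta_*n^{-1/2},\qquad X''\text{ separable}.
\]
The first hypothesis gives $\eta^r\leq b_r^{-r/2}\sqrt n$. For $b_r$ and $n$ large, we obtain $\|X'\|_\sep\leq1$, so $X$ is separable.

\emph{Partial transposes.} Transpose a fixed set of sites. If this set contains exactly one site of a conjugate pair, we say that the pair is cut; its factor $E$ then becomes $F/n$. After transposition, the following terms of \eqref{eq:output} have operator norm at most $C\eta_*\varepsilon_n$: those of the second sum, those with $|B|\geq2$, and those where $M$ is not conjugate or has a cut pair.

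For each other matching $M$, the transposition fixes $Q_M$, and the terms with $|B|\leq1$ add up to
\[
\eta^{2|M|}\,Q_M\otimes\Big(\rho_{M,\emptyset}\I+\eta\sum_{i\text{ unmatched}}\Psi_i(\rho_{M,\{i\}})\otimes\I\Big),
\]
with some summands transposed. Here $\rho_{M,\{i\}}$ is positive with trace $\rho_{M,\emptyset}$, and $\eta\|\Psi_i\|_{1\to\infty}\leq C\sqrt{n/k}\to0$. For large $n$ this expression is therefore positive, and it is at least $\I/2$ when $M$ is empty. The partial transpose of $X$ is thus at least $(1/2-C\eta_*\varepsilon_n)\I$. Under the second hypothesis, this is positive for $b_r$ and $n$ large.
\end{proof}

\section{Smaller ancilla spaces --- witnesses and the threshold}\label{sec:small}

For a Hermitian matrix $W$, let $\omega(W)$ be the maximum of $|\langle x,Wx\rangle|$ over unit product vectors $x$. Every separable matrix $X$ satisfies
\begin{equation}\label{eq:witness}
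\trace(WX)\leq\omega(W)\trace X .
\end{equation}
In the spirit of the duality argument of \cite{ASY}, we take for $W$ a centered part of the output itself.

\begin{proposition}\label{prop:lower}
There is a constant $a_r>0$ such that, if $k\leq a_rn^{2-1/r}$, then eventually $\Phi_1\otimes\cdots\otimes\Phi_r$ has an entangled output.
\end{proposition}

\begin{proof}
We may assume $k\leq n^{2-1/r}$. Fix a realization for which \eqref{eq:S} holds and $\|\Psi\|_{1\to\infty}\leq C\theta$. Let $\Pi$ be the orthogonal projection of $\M_n$ on the traceless matrices. Put $L_i=\Pi\Psi_i$, so that $\Pi\Lambda_i=\eta L_i$ and $\|L_i^*\|_{1\to\infty}=\|L_i\|_{1\to\infty}\leq C\theta$.

The matrix $\sum_{a,b}\Lambda(e_{ab})\otimes e_{ab}$ is positive, has rank at most $k$ and has trace $\trace S$. Hence $\|\Lambda\|_\HS^2\geq n^4/(4k)$. On the other hand, $(\id-\Pi)\Lambda(X)=\trace(SX)\I/n$, so $\|(\id-\Pi)\Lambda\|_\HS^2=\|S\|_2^2/n\leq Cn^2$. Therefore, for large $n$,
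\[
\|L_i\|_\HS^2\geq n^2/4-Ck\geq n^2/5 .
\]

Let $g$ be a standard Gaussian vector in $(\C^n)^{\otimes r}$, and put
\[
X=\Big(\bigotimes_i\Lambda_i\Big)(gg^*),\qquad W=\Big(\bigotimes_iL_i\Big)(gg^*-\I).
\]
In the rest of the proof, expectations refer to $g$ only. By (F2) and \eqref{eq:S},
\[
\E\trace(WX)=\eta^r\prod_i\|L_i\|_\HS^2\geq5^{-r}\eta^rn^{2r},\qquad[\trace X]_2\leq Cn^{2r}.
\]
For a unit product vector $x=x_1\otimes\cdots\otimes x_r$, we have $\langle x,Wx\rangle=\langle g,A_xg\rangle-\trace A_x$, where $A_x=\bigotimes_iL_i^*(x_ix_i^*)$. Moreover $\|A_x\|\leq C\theta^r$ and $\|A_x\|_2\leq C(\sqrt n\,\theta)^r$. By (F2) and (F3) with $t=n$,
\[
[\omega(W)]_2\leq C\sqrt n\,(\sqrt n\,\theta)^r .
\]

Suppose that all outputs are separable. Taking expectations in \eqref{eq:witness} gives
\[
\eta^r\leq C\sqrt n\,(\sqrt n\,\theta)^r .
\]
For $k\leq n$ this reads $n^{r/2}\leq C\sqrt n$, which is false for large $n$. For $k\geq n$ it reads $k\geq C^{-2/r}n^{2-1/r}$, which is false if $a_r$ is small enough.
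\end{proof}

This argument does not identify the input. For a conjugate pair, the Bell state will do. To avoid the correlations between $\Phi$ and $\ol\Phi$, we use a witness supported on complementary halves of the two output spaces.

\begin{proposition}\label{prop:bell}
There is a constant $a>0$ such that, if $k\leq an^{3/2}$, then eventually $Z$ is entangled.
\end{proposition}

\begin{proof}
For $k<n$, the Hayden--Winter bound \cite{HW} suffices. If the $V_l$ are the Kraus operators of $\Phi$, then
\[
\trace(EZ)=n^{-2}\sum_{l,l'}|\trace V_lV_{l'}^*|^2\geq n^{-2}\sum_l(\trace V_lV_l^*)^2\geq\frac1k>\frac1n=\omega(E).
\]

Assume now $k\geq n$. We have $n^2Z=(\Lambda\otimes\ol\Lambda)(\rho)$, where $\rho=(S_0\otimes\ol{S_0})E(S_0\otimes\ol{S_0})$ and $S_0=(S/n)^{-1/2}$. By \eqref{eq:S}, $\|\rho-E\|_2\leq Ck^{-1/2}$ eventually.

Let $n'=\lfloor n/2\rfloor$. Let $\Pi_1$ and $\Pi_2$ be the orthogonal projections of $\M_n$ on the traceless matrices supported on the first $n'$ and on the last $n'$ coordinates, respectively. The maps $L_1=\Pi_1\Psi$ and $L_2=\Pi_2\ol\Psi$ depend on disjoint sets of rows of the $G_l$, so they are independent. Put $W=(L_1\otimes L_2)(E)$. Since $\Pi_iD=0$ and $\|\Psi\|_{2\to2}\prec1$, eventually
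\begin{equation}\label{eq:overlap}
n^2\trace(WZ)\geq\eta^2\big(\|W\|_2^2-Ck^{-1/2}\big).
\end{equation}

For fixed matrices $A$ and $B$, the variable $\trace(A\Psi(B))$ is a centered Gaussian quadratic form with matrix
\begin{equation}\label{eq:form}
(n\sqrt k)^{-1}\,\I_k\otimes A\otimes B^T .
\end{equation}
Its variance is $\|A\|_2^2\|B\|_2^2/n^2$. Hence $\E L_i^*L_i=n^{-2}(n'^2-1)\id$, and by independence $\E\|W\|_2^2\to1/16$. By \eqref{eq:lip}, the gradient of $\|W\|_2$ with respect to $(G_l)$ has norm at most
\[
4\|\Psi\|_{2\to2}\,\kappa(G)/(n\sqrt k)\prec1/n .
\]
So (F1) gives $\|W\|_2-\E\|W\|_2\prec\sqrt{\log n}/n$. The right-hand side of \eqref{eq:overlap} is therefore eventually at least $\eta^2/17$.

It remains to bound $\omega(W)$. For unit vectors $x,y$, we have
\[
\langle x\otimes y,W(x\otimes y)\rangle=\frac1n\trace\big(\Pi_1(xx^*)\,\Psi(B_y)\big),\qquad B_y=L_2^*(yy^*)^T .
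\]
Condition on the last $n'$ rows, which determine $B_y$. By \eqref{eq:form} and (F2), the conditional $L^n$ norm of this variable is at most $C\|B_y\|/n$. Furthermore $\|B_y\|\leq2\|\Psi\|_{1\to\infty}$, whose $L^n$ norm is at most $Cn^{-1/2}$ by \eqref{eq:dec} and Proposition \ref{prop:norms}. By (F3), $\omega(W)\prec n^{-3/2}$.

If $Z$ is separable, \eqref{eq:witness} now gives $\eta^2\leq C\sqrt n$, that is, $k\geq n^{3/2}/C$.
\end{proof}

Propositions \ref{prop:upper}, \ref{prop:lower} and \ref{prop:bell} together give our main result.

\begin{theorem}\label{thm:main}
For every $r\geq2$ there are constants $0<a_r<b_r<\infty$ with the following property. Let $\Phi:\M_n\to\M_n$ be a Haar random channel with ancilla dimension $k=k(n)$, and let each of $\Phi_1,\ldots,\Phi_r$ be $\Phi$ or $\ol\Phi$. Almost surely, for all large $n$:
\begin{itemize}
\item If $k\geq b_rn^{2-1/r}$, then $\Phi_1\otimes\cdots\otimes\Phi_r$ maps every state to a fully separable state.
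\item If $k\leq a_rn^{2-1/r}$, then $\Phi_1\otimes\cdots\otimes\Phi_r$ has an output which is not fully separable.
\item The state $Z=[\Phi\otimes\ol\Phi](E)$ is separable if $k\geq b_2n^{3/2}$, and entangled if $k\leq a_2n^{3/2}$.
\end{itemize}
\end{theorem}

\begin{remark}
The first two statements also hold when the $\Phi_i$ are chosen among several independent Haar channels and their conjugates. The only change in the proofs is that $\Delta_{ij}=0$ for independent factors. Conjugation thus creates a large eigenvalue, but does not affect the order of the threshold.
\end{remark}

\section{Classification of the non-linear regimes}\label{sec:class}

We now return to the scaling $k\sim cn^d$ of \cite{CN}, with $c>0$ and $d\geq0$. Define the \emph{annihilation depth} $\ell(\Phi)$ as the supremum of the integers $r\geq1$ such that $\Phi^{\otimes r}$ is entanglement annihilating. Partial traces preserve separability, so $\Phi^{\otimes r}$ is annihilating exactly when $r\leq\ell(\Phi)$. In the terminology of \cite{MZ}, the channel is then $r$-locally entanglement annihilating. Applying Theorem \ref{thm:main} to consecutive values of $r$ gives the following.

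\begin{theorem}\label{thm:depth}
In the regime $k\sim cn^d$, the following statements hold almost surely, where $r\geq2$ is an integer.
\begin{enumerate}
\item If $d<3/2$, then $\ell(\Phi)=1$ for large $n$.
\item If $2-\frac1r<d<2-\frac1{r+1}$, then $\ell(\Phi)=r$ for large $n$.
\item If $d=2-\frac1r$, then for large $n$ one has $\ell(\Phi)=r-1$ when $c<a_r$, and $\ell(\Phi)=r$ when $c>b_r$.
\item If $d\geq2$, then $\ell(\Phi)\to\infty$.
\end{enumerate}
\end{theorem}

A channel is entanglement breaking when its Choi state $(\Phi\otimes\id)(E)$ is separable. The channels in the second regime are at the opposite extreme. Recall that the entanglement of formation of a state is the least average entropy of entanglement over its decompositions into pure states. On $\C^n\otimes\C^n$ it is at most $\log_2n$ bits.

\begin{theorem}\label{thm:hierarchy}
For every $r\geq2$ and every sufficiently large $n$, there is a channel $\Phi:\M_n\to\M_n$ such that $\Phi^{\otimes r}$ is entanglement annihilating, $\Phi^{\otimes(r+1)}$ is not, and the Choi state of $\Phi$ has entanglement of formation at least $\log_2n-3$.
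\end{theorem}

\begin{proof}
Take a Haar channel with $k=\lfloor n^d\rfloor$ and $2-\frac1r<d<2-\frac1{r+1}$. Theorem \ref{thm:depth} gives the first two properties.

For the third, we use a theorem of Hayden, Leung and Winter \cite[Theorem IV.1]{HLW}. A uniformly random $k$-dimensional subspace of $\C^n\otimes\C^n$ contains a unit vector with entropy of entanglement below $\log_2n-1-1/\ln2$ with probability at most
\[
(C\log n)^{2k}\exp\big(-n^2/(C\log^2n)\big).
\]
This is summable, since $d<2$, and it applies to the span of the $G_l$ in $\M_n\cong\C^n\otimes\C^n$. The Choi state of $\Phi$ is supported on the span of the $G_lS^{-1/2}$. By \eqref{eq:S}, multiplication by $S^{-1/2}$ changes each normalized Schmidt coefficient by a factor $1+O(k^{-1/2})$. It therefore changes the entropy by $O(k^{-1/2}\log n)=o(1)$. Since $1+1/\ln2<3$, eventually every unit vector in the support has entropy of entanglement at least $\log_2n-3$.
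\end{proof}

Several observations can be made about these results. First, the spectral and entropic asymptotics of $Z$ found in \cite{CN} have the same form on both sides of $d=3/2$, so they do not reveal the transition. Partial transposition does not reveal it either. By Propositions \ref{prop:upper} and \ref{prop:bell}, for $4/3<d<3/2$ the state $Z$ is eventually entangled with a positive partial transpose, hence bound entangled. More generally, for $2-\frac4{3r}<d<2-\frac1r$, a product of $r$ factors eventually has entangled outputs, although all its outputs have positive partial transposes across every cut.

Second, the role of the Bell state depends on the number of factors. For $\Phi\otimes\ol\Phi$, it keeps the output entangled as long as any input does, up to a constant factor in $k$. For $(\Phi\otimes\ol\Phi)^{\otimes j}$ with $j\geq2$, the product of Bell states on the conjugate pairs has a separable output as soon as $d>3/2$, whereas suitable multipartite inputs have entangled outputs for all $d<2-\frac1{2j}$. This contrasts with the entropy problem at fixed output dimension, where products of Bell states are optimal among the well-behaved inputs considered in \cite{FN}.

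Finally, our bounds leave a gap between $a_r$ and $b_r$, and we do not know whether the transition at $d=2-1/r$ occurs at a single value of $c$. The exponent $2-\frac4{3r}$ for partial transposes is only a sufficient condition. The behavior of the threshold when $r$ grows with $n$ also remains open.

\end{document}
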